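# Sharp lower bounds on the regularisation parameter for global convergence of a filter sequential cubic regularisation algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how fast the regularisation parameter $\sigma_k$ may vanish in the filter sequential adaptive cubic regularisation algorithm of Pei, Song and Zhu. Let $\tau\ge1$ and $\phi>1$ be the exponents of its switching condition, and impose a nonincreasing floor $\sigma_k\ge s_k\ge0$. We work under their assumptions, which exclude restoration near feasibility, and require a full rank Jacobian at accumulation points. A KKT accumulation point is then guaranteed if and only if $\tau=1$ or $s_k$ is not $O\big((\log k/k)^{4\phi/(3(\tau-1))}\big)$. All accumulation points are guaranteed to be KKT points if and only if $s_k$ is bounded away from zero. In particular, the convergence theorem for the algorithm as printed, which enforces no floor, is false for every $\tau>1$. The counterexamples are $C^\infty$ problems with two variables and one regular constraint.

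**Keywords** nonlinear constrained optimization · cubic regularization · filter methods · switching condition · counterexample

**Mathematics Subject Classification (2020)** 49M37 · 65K05 · 90C30 · 90C55

## 1 Introduction

Algorithms for constrained optimization have to balance the objective against the constraint violation, and their global convergence depends on how this is done.

Filter methods, introduced by Fletcher and Leyffer [5], strike this balance without a penalty parameter. A switching condition decides when a step must reduce the objective. Fletcher et al. [4] proved that a trust-region filter method has a stationary accumulation point, and Wächter and Biegler [11] did the same for a line search method. Stationarity of all accumulation points is known for a modified filter algorithm of Gonzaga et al. [6], and for the slanting filter with inexact restoration steps of Karas et al. [7].

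Adaptive regularisation using cubics (ARC) was analysed by Cartis et al. [1]. Without constraints, its global convergence needs no lower bound on $\sigma_k$, although such a bound is used in complexity analysis [2]. Pei, Song and Zhu [9] combined ARC with composite steps and a filter, and a line search variant appears in [10]. Theorem 2 of [9] asserts that their algorithm, FsARC, has a KKT accumulation point. Recently, Dimou and O'Neill [3] obtained complexity bounds for a sequential cubic method with a merit function. They describe a vanishing parameter as a defect of an earlier method of Pei et al. We know of no previous example in which it destroys convergence of FsARC, and of no result on how much decay can be tolerated.

In this paper, we settle both questions. Let $\{s_k\}$ be a nonincreasing nonnegative sequence, called a *floor*, and consider all runs of FsARC that satisfy Assumptions G of Section 3 and $\sigma_k\ge s_k$. For $\tau>1$ put
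$$q\stackrel{\rm def}{=}\frac{2\phi}{\tau-1}.$$
There are exactly three cases.

| Floor | What can be guaranteed |
|---|---|
| $\lim s_k>0$ | Every accumulation point is a KKT point. |
| $s_k\to0$, and either $\tau=1$ or $s_k\ne O((\log k/k)^{2q/3})$ | Some accumulation point is a KKT point, but others may not be. |
| $\tau>1$ and $s_k=O((\log k/k)^{2q/3})$ | Accumulation points are feasible, but possibly none is a KKT point. |

The initialization in [9] mentions a constant $\sigma_{\min}\le\sigma_0$, but the update allows any $\sigma_{k+1}\in(0,\sigma_k]$ after a very successful step. The printed algorithm therefore has $s_k\equiv0$. Its convergence proof breaks in Lemma 12 of [9], where a lower bound on the constraint violation is deduced from inequalities (52) and (53) of that paper. For $\tau>1$, this deduction needs a lower bound on $\sigma_k$. We show that the conclusion itself fails, on an open set of starting points, with exact Hessians and the usual reduction of $\sigma_k$ by a fixed factor. If a constant floor was intended, the first row of the table strengthens the conclusion of [9] without any change to the filter.

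The critical rate comes from a count. The filter can receive about $1/b$ entries with violation of order $b$. Each can be followed by about $b^{-1/2}$ accepted steps, and each of those by about $\log(1/b)$ rejections. Away from KKT points, an entry of size $b$ is created only if $\sigma_k=O(b^q)$. We show that a single problem attains all three counts, at infinitely many scales $b$.

The paper is arranged as follows. Section 2 recalls the algorithm. Section 3 proves the convergence results. Section 4 constructs the examples and ends with the main theorem, and Section 5 concludes.

**Notations.** The norm $\|\cdot\|$ is Euclidean. The letters $C$ and $\kappa$ denote positive constants that do not depend on the iteration and may change from line to line.

## 2 Filter sequential ARC algorithm

In this section, we recall from [9] the trial step and the acceptance mechanism. The problem is
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0,\tag{1}$$
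where $c:\mathbb R^n\to\mathbb R^m$ has Jacobian $A(x)$. Write $g=\nabla f$ and $h=\|c\|$. A subscript $k$ denotes evaluation at $x_k$. The columns of $N_k$ form an orthonormal basis of the null space of $A_k$, and $\chi_k\stackrel{\rm def}{=}\|N_k^Tg_k\|$. Thus $x_k$ is a KKT point exactly when $h_k=\chi_k=0$.

Given a symmetric matrix $H_k$, the model is
$$m_k(d)=f_k+g_k^Td+\tfrac12d^TH_kd+\tfrac13\sigma_k\|d\|^3.$$
The normal step $n_k$ is the least norm solution of $A_kn+c_k=0$. The iteration is *compatible* if $n_k$ exists and
$$\|n_k\|\le\beta_1\min\{1,\beta_2\sigma_k^{-\beta_3/2}\}\,\sigma_k^{-1/2}.\tag{2}$$
In that case the trial step is $d_k=n_k+t_k$. Here $t_k=N_ku_k$, and $u_k$ exactly or approximately minimizes
$$u^Tg_k^N+\tfrac12u^TN_k^TH_kN_ku+\tfrac13\sigma_k\|u\|^3,\qquad g_k^N=N_k^T(g_k+H_kn_k).\tag{3}$$
Let $-D_k$ be the value of (3) at $u_k$. We require the Cauchy decrease
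$$D_k\ge\frac{\|g_k^N\|}{6\sqrt2}\min\left\{\frac{\|g_k^N\|}{1+\|H_k\|},\ \frac12\sqrt{\frac{\|g_k^N\|}{\sigma_k}}\right\},\tag{4}$$
which the exact minimizer satisfies [1, Lemma 2.1].

A point $x$ is *acceptable to* $x_j$ if
$$h(x)\le(1-\gamma_h)h_j\quad\text{or}\quad f(x)\le f_j-\gamma_fh_j.$$
It is acceptable to the filter if it is acceptable to every entry. Deleting dominated entries, as in [9], does not change the set of acceptable points, so we keep all entries. Put
$$\Delta_k=m_k(0)-m_k(d_k),\qquad\rho_k=\frac{f_k-f(x_k+d_k)}{\Delta_k}.$$
The switching condition is
$$\Delta_k>0\quad\text{and}\quad\Delta_k^\tau\,\sigma_k^{(\tau-1)/2}>\kappa_hh_k^\phi.\tag{5}$$

**Algorithm 1: FsARC.**

**Step 0.** Choose $x_0$, $\sigma_0>0$ and constants $0<\eta_1<\eta_2<1$, $1<\gamma_1\le\gamma_2$, $\beta_1\in(0,1]$, $\beta_2>0$, $\beta_3,\kappa_h,\gamma_h,\gamma_f\in(0,1)$, $\phi>1$, $\tau\ge1$. Start with an empty filter and repeat Steps 1–5 for $k=0,1,\dots$

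**Step 1.** Stop if $x_k$ is a KKT point.

**Step 2.** If the iteration is incompatible, add $x_k$ to the filter. A restoration procedure returns $x_{k+1}$, acceptable to the enlarged filter, and $\sigma_{k+1}>0$. End the iteration.

**Step 3.** Reject $d_k$ unless $x_k+d_k$ is acceptable both to the filter and to $x_k$. Reject it also if (5) holds and $\rho_k<\eta_1$. After a rejection, set $x_{k+1}=x_k$, choose $\sigma_{k+1}\in[\gamma_1\sigma_k,\gamma_2\sigma_k]$ and end the iteration.

**Step 4.** Accept the step: $x_{k+1}=x_k+d_k$. If (5) fails, add $x_k$ to the filter.

**Step 5.** If $\Delta_k>0$ and $\rho_k\ge\eta_2$, the step is *very successful*; choose $\sigma_{k+1}\in(0,\sigma_k]$. Otherwise choose $\sigma_{k+1}\in[\sigma_k,\gamma_2\sigma_k]$.

We have completed two points left open in [9]: the meaning of the switching condition when $\Delta_k\le0$, and the update after an accepted step with $\rho_k<\eta_1$. In our examples $\Delta_k$ is always positive, no accepted step has $\rho_k\in[\eta_1,\eta_2)$, and any choice in the last clause of Step 5 is allowed.

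Let $\mathcal A$ be the set of iterations at which $x_k$ is added to the filter. By the mechanism of the algorithm, $f_{k+1}\le f_k$ for $k\notin\mathcal A$, and
$$h_k\le(1-\gamma_h)h_j\quad\text{or}\quad f_k\le f_j-\gamma_fh_j\qquad\text{for all }j\in\mathcal A,\ k>j.\tag{6}$$

## 3 Global convergence

**Assumptions G.** The run is infinite, every restoration succeeds, and the following hold.

(G1) The sequence $\{x_k\}$ is bounded.

(G2) $f$ and $c$ have locally Lipschitz derivatives on $\mathbb R^n$.

(G3) The sequence $\{H_k\}$ is bounded.

(G4) Each $N_k^TH_kN_k$ is positive semidefinite.

(G5) There are $\delta_h,\kappa_n>0$ such that, if $h_k\le\delta_h$, iteration $k$ is compatible and $\|n_k\|\le\kappa_nh_k$.

(G6) $A(x)$ has full row rank at every accumulation point of $\{x_k\}$.

Assumptions (G1)–(G5) are those of [9], with (G2) stated so that it covers trial points. We use (G6) only to make the norm of the projected gradient continuous near accumulation points.

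### 3.1 Preliminary results

The first estimates hold for all values of $\sigma_k$, however small.

**Lemma 1** *Suppose that Assumptions G hold. Every compatible iteration satisfies $h_k\le C\|n_k\|$. If $h_k\le\delta_h$, then also*
$$\sigma_k\|t_k\|^2\le3\|g_k^N\|,\qquad\sigma_k\|d_k\|^2\le C,\qquad\Delta_k\ge D_k-C\|n_k\|.\tag{7}$$

*Proof* The first claim follows from $c_k=-A_kn_k$. Let $h_k\le\delta_h$. Then $n_k$ and $g_k^N$ are bounded. By (G4),
$$0\le D_k\le\|g_k^N\|\|t_k\|-\tfrac13\sigma_k\|t_k\|^3,$$
which gives the first bound in (7). Since $n_k\perp t_k$, (2) yields $\sigma_k\|d_k\|^2\le3\|g_k^N\|+\beta_1^2$. Finally,
$$\Delta_k=D_k-g_k^Tn_k-\tfrac12n_k^TH_kn_k-\tfrac13\sigma_k(\|d_k\|^3-\|t_k\|^3),$$
and $\frac13\sigma_k(\|d_k\|^3-\|t_k\|^3)\le\sigma_k\|d_k\|^2\|n_k\|\le C\|n_k\|$. ∎

The next lemma is a quantitative form of the packing argument in [4].

**Lemma 2** *Suppose that Assumptions G hold. Then $h_j>0$ for $j\in\mathcal A$, and*
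$$|\{j\in\mathcal A:h_j\ge b\}|\le C/b\qquad\text{for all }b>0.$$
*In particular, restoration is called finitely often.*

*Proof* If $h_k=0$, then $n_k=0$ and $\chi_k>0$. Hence $\Delta_k=D_k>0$, (5) holds and $k\notin\mathcal A$.

Let $j<k$ be indices in $\mathcal A$ with $h_j,h_k\in((1-\gamma_h)a,a]$. The first alternative in (6) is impossible, so $f_k\le f_j-\gamma_f(1-\gamma_h)a$. As $\{f_k\}$ is bounded, at most $C/a$ indices of $\mathcal A$ fall in this band when $a\le\sup_kh_k$. Summing over $a=(1-\gamma_h)^i\sup_kh_k\ge b$ gives the bound. By (G5), each restoration adds an entry with $h_j>\delta_h$. ∎

We now describe the iterations that are nearly feasible but not nearly critical.

**Lemma 3** *Suppose that Assumptions G hold, and let $\epsilon>0$. There are $\bar h\in(0,\delta_h]$ and $\kappa,C>0$ such that the following hold whenever $\chi_k\ge\epsilon$ and $h_k\le\bar h$.*

*(a) $\Delta_k\ge\kappa\min\{1,\sigma_k^{-1/2}\}$.*

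*(b) If (5) fails, then $\tau>1$ and $\sigma_k\le Ch_k^q$.*

*(c) If $\sigma_k\ge C$, then $\rho_k\ge\eta_2$, the trial point is acceptable to $x_k$, and $h(x_k+d_k)\le C/\sigma_k$.*

*Proof* Put $r=\min\{1,\sigma_k^{-1/2}\}$ and take $\bar h\le1$. We have both $\|n_k\|\le\kappa_nh_k$ and $\|n_k\|\le\beta_1\beta_2\sigma_k^{-(1+\beta_3)/2}$. Using the first bound if $\sigma_k\le1$, and a weighted geometric mean of the two otherwise, we obtain
$$h_k\le C\|n_k\|\le C\bar h^{\beta_3/(1+\beta_3)}r.\tag{8}$$
For small $\bar h$ we have $\|g_k^N\|\ge\epsilon/2$, so (4) gives $D_k\ge2\kappa r$. Now (a) follows from (7) and (8).

If $\sigma_k\ge1$, then $\Delta_k^\tau\sigma_k^{(\tau-1)/2}\ge\kappa^\tau r$. By (8), this exceeds $\kappa_hh_k^\phi$ when $\bar h$ is small. So a failure of (5) implies
$$\sigma_k<1\quad\text{and}\quad\kappa^\tau\sigma_k^{(\tau-1)/2}\le\kappa_hh_k^\phi.$$
For $\tau=1$ this is impossible when $\bar h$ is small. For $\tau>1$ it gives (b).

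If $\sigma_k\ge1$, the step is bounded by (7). Taylor's theorem then bounds both $h(x_k+d_k)$ and $f(x_k+d_k)-m_k(d_k)$ above by $C\|d_k\|^2\le C/\sigma_k$. Hence $1-\rho_k\le C\sigma_k^{-1/2}$. For large $\sigma_k$ we get $\rho_k\ge\eta_2$, and then $f_k-f(x_k+d_k)\ge\eta_2\kappa r\ge\gamma_fh_k$ by (8). ∎

### 3.2 Feasibility

The feasibility result of [9] needs no floor. We include a proof, which follows the idea of [11, Theorem 1].

**Theorem 1** *Suppose that Assumptions G hold. Then $h_k\to0$.*

*Proof* By Lemma 2, all late iterations are compatible, so they satisfy $h_k\le C\sigma_k^{-1/2}$. If only finitely many steps are accepted, then $\sigma_k\to\infty$ and the claim follows.

Otherwise every late iterate is the origin of an accepted step. Suppose that infinitely many accepted steps have $h_k\ge a>0$. By Lemma 2, all but finitely many of them satisfy (5). They also have $\sigma_k\le C/a^2$, so each of them reduces $f$ by at least some fixed $a'>0$. This is impossible if $\mathcal A$ is finite, since $\{f_k\}$ is then bounded and eventually nonincreasing.

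If $\mathcal A$ is infinite, choose $J\in\mathcal A$ such that $h_j<a$ for all $j\in\mathcal A$ with $j\ge J$. Let $k>J$ be one of the steps above. By (6), $f_k\le\min\{f_j:j\in\mathcal A,\ J\le j<k\}$. The next index $j'\in\mathcal A$ has $f_{j'}\le f_k-a'$. So this running minimum drops by $a'$ infinitely often, a contradiction. ∎

### 3.3 Optimality

A run that avoids critical points must drive the parameter to zero at a definite rate.

**Lemma 4** *Suppose that Assumptions G hold and $\liminf_k\chi_k>0$. Then $\tau>1$ and*
$$\underline\sigma_K\stackrel{\rm def}{=}\min_{k\le K}\sigma_k=O\big((\log K/K)^{2q/3}\big).$$

*Proof* By Theorem 1, Lemma 3 applies with a fixed $\epsilon$ to all $k\ge k_0$, for some $k_0$. Let $K\ge k_0$, and let $b\in(0,\frac12]$ satisfy $b\le h_j$ for all $j\in\mathcal A$ with $j\le K$. The constants below do not depend on $K$ or $b$.

By Lemma 3(c), an iteration $k\in[k_0,K]$ with $\sigma_k\ge C/b$ is accepted and very successful. Since $\sigma_{k+1}\le\gamma_2\sigma_k$ at every iteration $k\ge k_0$, it follows that
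$$\sigma_k\le C/b\qquad(k_0\le k\le K+1).\tag{9}$$
By Lemma 3(a), each accepted step in $[k_0,K]\setminus\mathcal A$ reduces $f$ by at least $\kappa\sqrt b$. A block of consecutive iterations outside $\mathcal A$ therefore contains at most $Cb^{-1/2}$ accepted steps. By Lemma 2, the whole range $[k_0,K]$ contains at most $Cb^{-3/2}$ accepted steps.

If $\mathcal A$ were finite, one value of $b$ would serve for all $K$. All late steps would then be rejected, contradicting (9). Thus $\mathcal A$ is infinite, and Lemma 3(b) gives $\tau>1$.

Lemma 3(b) also shows that we may take $b=\kappa\,\underline\sigma_K^{1/q}$, where $\kappa$ is small enough to cover the entries before $k_0$ and to make $b\le\frac12$. A string of rejections starts with $\sigma_k\ge(b/\kappa)^q$, so by (9) its length is at most $C\log(1/b)$. Consequently,
$$K\le Cb^{-3/2}\log(1/b).$$
Either $b<1/K$, or $\log(1/b)\le\log K$. In both cases $b\le C(\log K/K)^{2/3}$, as required. ∎

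Under a constant floor, the filter also prevents the objective from rising by a fixed amount, even through many small steps.

**Lemma 5** *Suppose that Assumptions G hold and $\inf_k\sigma_k>0$. Then $\{f_k\}$ converges.*

*Proof* This is clear if $\mathcal A$ is finite, so let it be infinite. For large $k$, (7) shows that $t_k$ is bounded, and (4) and (7) give
$$D_k\ge\kappa\min\{\sigma_k^2\|t_k\|^4,\sigma_k\|t_k\|^3\}\ge\kappa\|t_k\|^4.$$
For large $j\in\mathcal A$, the failure of (5) gives $\Delta_j\le Ch_j^{\phi/\tau}$, and hence $D_j\le C(h_j^{\phi/\tau}+h_j)$. With $\alpha=\frac14\min\{1,\phi/\tau\}$, we conclude that $\|d_j\|\le Ch_j^\alpha$. So there is a constant $C_1>0$ with
$$f_{j+1}\le f_j+C_1h_j^\alpha.\tag{10}$$

Fix a large $J\in\mathcal A$. Put $\mathcal A_J=\{j\in\mathcal A:j\ge J\}$, $\hat h=\sup_{j\in\mathcal A_J}h_j$ and $\vartheta=1-\gamma_h$. Define $b_0=f_J$ and $b_{i+1}=b_i+C_1(\vartheta^i\hat h)^\alpha$. We claim that, for every $i\ge0$,
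$$j\in\mathcal A_J,\ f_j>b_i\quad\Longrightarrow\quad h_j\le\vartheta^{i+1}\hat h.\tag{11}$$
For $i=0$ this is (6) applied to the entry $J$.

Assume (11) for $0,\dots,i$. If $j\in\mathcal A_J$ and $f_j\le b_i$, let $l$ be the least index with $f_j\le b_l$. Then $h_j\le\vartheta^l\hat h$, so (10) gives $f_{j+1}\le b_{l+1}$. Thus
$$j\in\mathcal A_J,\ f_j\le b_i\quad\Longrightarrow\quad f_{j+1}\le b_{i+1}.\tag{12}$$
Let $j'$ be the first index of $\mathcal A_J$ with $f_{j'}>b_i$. If there is none, (11) is vacuous for $i+1$. Otherwise, (12) applied to the predecessor of $j'$ in $\mathcal A_J$ shows that $f_{j'}\le b_{i+1}$. Any $j\in\mathcal A_J$ with $f_j>b_{i+1}$ therefore has $j>j'$ and $f_j>f_{j'}$. By (6), $h_j\le\vartheta h_{j'}\le\vartheta^{i+2}\hat h$. This proves the claim.

Since $h_j>0$, (11) shows that every $j\in\mathcal A_J$ has $f_j\le b_i$ for some $i$. By (12),
$$f_k\le f_J+\frac{C_1\hat h^\alpha}{1-\vartheta^\alpha}\qquad\text{for all }k\ge J.$$
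As $\hat h\to0$ when $J\to\infty$, we get $\limsup_kf_k\le\liminf_{J\in\mathcal A}f_J$. For any $k$, the first $J\in\mathcal A$ with $J\ge k$ has $f_J\le f_k$. Hence $\liminf_{J\in\mathcal A}f_J\le\liminf_kf_k$. ∎

**Theorem 2** *Suppose that Assumptions G hold and $\sigma_k\ge s_k$ for a floor $\{s_k\}$.*

*(i) If $\tau=1$, or if $\tau>1$ and $\limsup_ks_k(k/\log k)^{2q/3}=\infty$, some accumulation point of $\{x_k\}$ is a KKT point.*

*(ii) If $\lim_ks_k>0$, every accumulation point is a KKT point, and they all have the same objective value.*

*Proof* Since $s_K\le\underline\sigma_K$, Lemma 4 gives $\liminf_k\chi_k=0$ in both cases. Theorem 1 and (G6) now prove (i).

For (ii), let $x_*$ be an accumulation point that is not a KKT point. It is feasible, so by (G6) there are $R,\epsilon>0$ such that $\chi_k\ge\epsilon$ whenever $\|x_k-x_*\|\le2R$. By Lemma 3(b), (5) holds at all late iterates in this ball. By Lemma 3(a), (7) and $\inf_k\sigma_k>0$, every accepted step from such an iterate satisfies
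$$f_k-f_{k+1}\ge\kappa\|d_k\|.$$
The iterates come within distance $R$ of $x_*$ infinitely often. After each visit they leave the larger ball, because $\liminf_k\chi_k=0$. Each late passage reduces $f$ by at least $\kappa R$, contradicting Lemma 5. That lemma also gives the common objective value. ∎

## 4 Examples and sharpness

In this section, the constants of Algorithm 1 are arbitrary and fixed. We take $x=(y,z)\in\mathbb R^2$, $f(x)=F(y)$ and one constraint $c$. Both functions are $C^\infty$, and $c_z=\partial c/\partial z>0$ everywhere. The KKT points are then the feasible points with $F'(y)=0$, and their multiplier is zero.

We solve (3) exactly and use
$$H_k=\operatorname{diag}(B_k,0),\qquad B_k=\max\{F''(y_k),0\}.$$
In Sections 4.1 and 4.2 we have $F''(y_k)>0$ throughout, so $H_k$ is the exact Hessian of the Lagrangian at the exact multiplier. All our runs are bounded and have only compatible iterations. Since $\|n_k\|\le h_k/c_z(x_k)$, they satisfy Assumptions G.

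We often drop the index $k$. Put $p=-c_y/c_z$ and $\omega=\sqrt{1+p^2}$. The tangential step is $t=v(1,p)^T$ for a scalar $v$. If $\nu$ is the first component of $n$, the step changes $y$ by $\delta=\nu+v$. The optimality condition for (3) and the model decrease are
$$F'(y)+B\delta+\sigma\omega^3|v|v=0,\qquad\Delta=-F'(y)\delta-\tfrac12B\delta^2-\tfrac13\sigma\|d\|^3.\tag{13}$$
If $c(x)=z-\psi(y)$, the linearized constraint gives
$$c(x+d)=\psi(y)+\psi'(y)\delta-\psi(y+\delta).\tag{14}$$

For an integer $L\ge1$, fix a $C^\infty$ function $F_L$ with
$$F_L(y)=e^{-y}\quad(y\le\tfrac12),\qquad F_L(y)=e^L+(y+L)^2\quad(y\ge\tfrac34).$$
Newton's method moves one unit to the right on the first branch, and returns to $-L$ from the second. The next lemma describes the regularised steps.

**Lemma 6** *Let $F=F_L$ and $\|n\|\le\frac12$.*

*(a) If $y\le\frac12$, then $v>0$, $\Delta\le e^{-y}/2$ and*
$$1-\delta=\sigma\omega^3e^yv^2.\tag{15}$$
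*If also $\|n\|\le v/10$, then $\Delta\ge e^{-y}\delta/10>0$. If in addition $y+\delta\le\frac12$, then $\rho\ge1$.*

*(b) If $y\in[\frac34,\frac32]$, $\omega\le2$ and $\sigma$ is small enough in terms of $L$, then*
$$0<y+\delta+L\le4(L+3)^2\sigma,\qquad\Delta\ge1,\qquad\rho\ge1.$$

*Proof* (a) The first claims follow from (13). If $\|n\|\le v/10$, then $0.9v\le\delta<1$ and $\|d\|^3\le1.02\,\omega^3v^3$. By (15), $\sigma\omega^3v^3\le e^{-y}v$. Therefore
$$\Delta\ge e^{-y}\delta\left(\tfrac12-\tfrac{1.02}{2.7}\right)\ge e^{-y}\delta/10.$$
The last claim follows from $1-e^{-\delta}\ge\delta-\delta^2/2$.

(b) By (13), $-(L+3)\le v<0$ and $2(y+\delta+L)=\sigma\omega^3v^2$. Hence $(y+L)^2-O(\sigma)\le\Delta\le(y+L)^2$. Since $F(y+\delta)\le e^L$, the actual decrease is at least $(y+L)^2$. ∎

### 4.1 Failure under the usual update

**Theorem 3** *Let $\tau>1$ and $\gamma_0\in(0,1)$, and set $\sigma_{k+1}=\gamma_0\sigma_k$ after every very successful step. There is a problem of the above form such that, for every $\sigma_0>0$, the following holds on a nonempty open set of starting points. Assumptions G hold, every step is accepted, and the iterates converge to a cycle of feasible points, none of which is a KKT point.*

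*Proof* Choose $\mu\in(0,1)$ with $\theta\stackrel{\rm def}{=}\gamma_0/\mu^q<1$. Put $\mu'=(1-\gamma_h)/4$, and choose $L$ so that
$$\gamma_2\theta^{L+1}\le(\mu')^q.\tag{16}$$
Let $F=F_L$ and $c(x)=a(y)z$. Here $a$ is a positive $C^\infty$ function, equal to $1$ at the integers, with $a(y-1)=a(y)$ for $y\le-\frac12$ and
$$a'(j)=\frac{1+\mu}2\quad(j=-1,-2,\dots),\qquad a'(0)=2\mu',\qquad a'(1)=\frac{1+\mu}{2(L+1)}.$$
For $h(x)>0$, the linearized constraint gives
$$\frac{h(x+d)}{h(x)}=\frac{|a'(y)\delta|\,a(y+\delta)}{a(y)^2}.$$

We shall show that $y_k$ follows the pattern
$$-T,\ -T+1,\ \dots,\ 0,\ 1,\ -L,\ \dots,\ 0,\ 1,\ -L,\ \dots$$
Call the move $0\to1$ a *climb*, and all other moves *descents*. By continuity and periodicity, there is $\varrho\in(0,\frac18)$, independent of $T$, with the following property. If $y$ and $y+\delta$ are within $\varrho$ of consecutive terms of the pattern, the ratio above lies in $[\mu,1]$ for a descent and in $[\mu',1-\gamma_h]$ for a climb.

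Given $\sigma_0$, choose $\zeta\in(0,\frac1{20})$ so small that $h\le\zeta$, $y\le2$ and $\sigma\le\gamma_2\sigma_0$ imply (2), $\|n\|\le\frac1{100}$ and $\omega\le2$. For a large integer $T$, start in the open set
$$|y_0+T|<\varrho/2,\qquad\zeta/2<c(x_0)<\zeta.$$

Assume inductively that all steps so far were accepted and followed the pattern within $\varrho$, and that all descents were very successful. Then $h$ has been positive and nonincreasing. Moreover, $\sigma_k=\gamma_0^k\sigma_0$ for $k\le T$. Since (16) gives $\gamma_2\gamma_0^{L+1}<1$, we have $\sigma_k\le\gamma_2\gamma_0^T\sigma_0$ for $k\ge T$. In particular, the current iteration is compatible.

By (15), the position error accumulated in the first $T$ steps is at most
$$C\sigma_0\sum_{k<T}\gamma_0^ke^{k-T},$$
which tends to zero as $T\to\infty$. Each later step on the exponential branch adds an error $O(\gamma_0^T)$. Each move $1\to-L$ resets the error to $O(\gamma_0^T)$, by Lemma 6(b). Thus, for large $T$, the next trial point follows the pattern within $\varrho$.

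If the step is a descent, Lemma 6 gives $\rho\ge1$ and a decrease of $f$ by at least $\frac1{20}>\gamma_f\zeta$. The trial point is acceptable to all iterates since the last climb (or since the start) because of its objective value. It is acceptable to all earlier iterates because the last climb reduced $h$ by the factor $1-\gamma_h$. So the step is accepted and very successful.

If the step is a climb, the reduction of $h$ makes the trial point acceptable to all iterates so far. Each descent multiplies $\sigma/h^q$ by at most $\theta$, and each climb multiplies it by at most $\gamma_2/(\mu')^q$. By (16), at the start of every climb,
$$\sigma/h^q\le\theta^T\sigma_0(2/\zeta)^q\le\kappa_h^{2/(\tau-1)}$$
if $T$ is large. As $\Delta\le1$, condition (5) fails and the step is accepted. The induction is complete.

Both $h_k$ and $\sigma_k$ tend to zero, and hence so do the position errors. The accumulation points are $(j,0)$ for $j=-L,\dots,1$, and $F'(j)\ne0$ at each of them. ∎

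### 4.2 Failure at the critical floor

In Theorem 3 the parameter decays geometrically. To reach the rate in Lemma 4, we put a curved piece into the feasible set and make the algorithm cross it about $1/b$ times at each level $b$ of the violation.

**Theorem 4** *Let $\tau>1$, and let the floor satisfy $s_k\le S(\log k/k)^{2q/3}$ for $k\ge3$. There are a problem of the above form, a starting pair $(x_0,\sigma_0)$ and admissible updates of $\sigma_k$ such that Assumptions G hold, $\sigma_k\ge s_k$ for all $k$, and no accumulation point is a KKT point.*

*Proof* Fix a $C^\infty$ function $\psi_0$ that is positive on $(-\frac{13}2,0)$, vanishes elsewhere, and satisfies
$$\psi_0''=-2\ \text{ on }[-5,-1],\qquad\psi_0'(y)=-e^{1/y}\ \text{ on }[-\tfrac12,0).$$
Take $F=F_7$, $\psi=M\psi_0$ and $c(x)=z-\psi(y)$. With $\theta=(1-\gamma_h)/8$ and $\kappa_1=1/(16\log\gamma_1)$, choose $M\ge1$ so large that
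$$S\left(\frac2{\kappa_1\sqrt M}\right)^{2q/3}\le\kappa_h^{2/(\tau-1)}\left(\frac\theta8\right)^q.\tag{17}$$
Next we choose a small $b_0>0$, and finally a large $\sigma_0$. Constants below may depend on $M$, but not on $b_0$ or $\sigma_0$. Terms $o(1)$ tend to zero with $b_0$, uniformly along the run. Put
$$b_\ell=\theta^\ell b_0,\qquad J_\ell=\left\lfloor\frac1{8b_\ell}\right\rfloor,\qquad\hat\sigma_\ell=\kappa_h^{2/(\tau-1)}(b_\ell/8)^q.$$

The run consists of laps $(\ell,i)$, with $\ell\ge0$ and $1\le i\le J_\ell$, in lexicographic order. Lap $(\ell,i)$ adds exactly one point to the filter. That point will satisfy
$$y=y_{\ell,i}\stackrel{\rm def}{=}\tfrac14+2ib_\ell\in[\tfrac14,\tfrac12],\qquad b_\ell/8\le h\le b_\ell.\tag{18}$$
A rejection multiplies $\sigma$ by $\gamma_1$. After a very successful step we keep $\sigma$, unless stated otherwise.

*Step 1: a local estimate.* There is $\epsilon_0>0$ with the following property. If
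$$-7\le y\le0,\qquad\sigma\ge1,\qquad h\,\sigma^{(1+\beta_3)/2}\le\epsilon_0,\tag{19}$$
then (2) and (5) hold, and
$$\kappa\sigma^{-1/2}\le\delta\le C\sigma^{-1/2},\qquad\delta<1,\qquad h(x+d)\le C/\sigma.\tag{20}$$
If moreover $y+\delta\le\frac12$, then $\rho\ge1$ and $x+d$ is acceptable to $x$.

Indeed, (15) reads $v+\sigma\omega^3e^yv^2=1-\nu$. So $v$ lies between two constant multiples of $\sigma^{-1/2}$. Since $\|n\|\le h$, a small $\epsilon_0$ ensures (2) and $\|n\|\le v/10$. Now (20) follows from (14). Lemma 6(a) gives $\Delta\ge\kappa\sigma^{-1/2}$, and $\rho\ge1$ if $y+\delta\le\frac12$. Since $h\le\epsilon_0\sigma^{-1/2}$, both (5) and $\Delta\ge\gamma_fh$ hold when $\epsilon_0$ is small.

*Step 2: the start.* Put $Y_\ell=-1/\log(M/b_\ell)$, so that $\psi'(Y_\ell)=-b_\ell$. Each lap of level $\ell$ begins at a point with
$$Y_\ell\le y\le Y_\ell+C\sqrt{b_\ell}<0,\qquad h\le Cb_\ell,\tag{21}$$
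reached by a very successful step with $\sigma\ge\kappa/b_\ell$.

To reach the first such point, start at the feasible point with $y=-1$, with a large $\sigma_0\ge\max\{s_0,1/b_0\}$. The filter is empty. Inductively $h\le C/\sigma_0$, and (19) holds because $\beta_3<1$. All steps are very successful, and the first iterate with $y\ge Y_0$ satisfies (21). Reaching it takes at least $\kappa\sqrt{\sigma_0}$ iterations. We take $\sigma_0$ so large that the floor is at most $\hat\sigma_0$ by then.

*Step 3: reaching the new filter entry.* At a point satisfying (21),
$$\psi'(y)=-b_\ell(1+o(1)),\qquad0\le\psi(y)\le|y\,\psi'(y)|=o(1)\,b_\ell.$$
Lower $\sigma$ so that $y+\delta=y_{\ell,i}$. By (15), the required value is $(1-y_{\ell,i})/y_{\ell,i}^2+o(1)$, which lies in $[1,13]$. Step 1 applies. By (14), the trial point has $h=b_\ell(y_{\ell,i}+o(1))$, so it satisfies (18).

This point is acceptable to the entries of earlier levels, since $b_\ell=(1-\gamma_h)b_{\ell-1}/8$. It is acceptable to the earlier entries of level $\ell$, since its objective value is smaller than theirs by at least $2e^{-1/2}b_\ell>\gamma_fb_\ell$. The step is therefore accepted and very successful.

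*Step 4: the climb and the return.* Lower $\sigma$ to $\hat\sigma_\ell=o(1)$. Then (2) holds. Since $\Delta\le1$ and $h\ge b_\ell/8$, condition (5) fails. By (14) and (15), the trial point is feasible and its first coordinate lies in $[1,\frac32]$. It is accepted, and the point (18) enters the filter.

The parameter is now at most $\gamma_2\hat\sigma_\ell$. By Lemma 6(b), the next step is very successful and leads to a feasible point with $-7<y\le-7+o(1)$. It starts from $h=0$, so it adds no entry.

Let $h_*\in[b_\ell/8,b_\ell]$ be the least violation in the filter. A point with first coordinate at most $0$ has a larger objective value than every entry. It is therefore acceptable to the filter exactly when
$$h\le(1-\gamma_h)h_*.\tag{22}$$
As long as $\delta\ge\frac34$, the trial violation $\psi(y+\delta)$ is bounded below by a positive constant, and the step is rejected. When $\delta<\frac34$ for the first time, (15) gives $1\le\sigma\le C$.

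*Step 5: crossing the curved piece.* From now on, reset $\sigma$ to $1$ after each accepted step that ends in $[-5,-2]$. Let $\ell'\in\{\ell,\ell+1\}$ be the level of the next lap, and continue until $y\ge Y_{\ell'}$. We claim that throughout this phase
$$h\le h_*,\qquad1\le\sigma\le C/h_*,\qquad y+\delta<0.$$

The first two bounds imply (19), because $h_*^{(1-\beta_3)/2}=o(1)$. Given the third, Step 1 shows that no entry is added and that (22) alone decides acceptance. By (20), rejections occur only if $\sigma\le C/h_*$. Thus the first two bounds persist.

The third bound is clear for $y\le-2$, since $\delta<1$. From $y\in[-5,-2]$, (14) gives $h(x+d)=M\delta^2$. An accepted step from this interval therefore satisfies
$$\delta\le\sqrt{h_*/M}\qquad\text{and}\qquad\sigma\ge\kappa/h_*.\tag{23}$$
The parameter is not reduced after the interval has been left. So all remaining trial steps have $\delta=O(\sqrt{b_\ell})$, which is smaller than $|Y_{\ell'}|$. This proves the claim.

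As $\sigma$ is bounded and accepted steps advance by at least $\kappa\sqrt{h_*}$, the phase is finite. It ends at a point satisfying (21) for level $\ell'$, and the next lap begins.

*Step 6: the floor.* The first iterate in $[-5,-2]$ has $y<-4$. By (23), at least $2\sqrt{M/b_\ell}$ accepted steps start in this interval. Before each of them, $\sigma$ rises from $1$ to at least $\kappa/b_\ell$. For small $b_0$, this takes at least $\log(1/b_\ell)/(2\log\gamma_1)$ rejections. Since $J_\ell\ge1/(16b_\ell)$, level $\ell$ takes at least
$$K_\ell=\kappa_1\sqrt M\,b_\ell^{-3/2}\log(1/b_\ell)$$
iterations. For small $b_0$ we have $K_\ell\ge3$ and $\log K_\ell\le2\log(1/b_\ell)$. Every iteration $k$ of level $\ell+1$ therefore satisfies
$$s_k\le S\left(\frac{\log K_\ell}{K_\ell}\right)^{2q/3}\le S\left(\frac2{\kappa_1\sqrt M}\right)^{2q/3}b_\ell^q\le\hat\sigma_{\ell+1},$$
by (17). Level $0$ was covered in Step 2. During level $\ell$ the parameter is never below $\hat\sigma_\ell$, so $\sigma_k\ge s_k$ for all $k$.

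The iterates are bounded and have $y_k\in[-7,\frac12]\cup[1,\frac32]$. On this set $|F'|\ge e^{-1/2}$, so no accumulation point is a KKT point. ∎

### 4.3 Arbitrarily slowly vanishing floors

Near a degenerate critical point, a run can wait as long as necessary for the floor to fall.

**Theorem 5** *Let $\tau\ge1$ and $s_k\to0$. There are a problem of the above form and a run satisfying Assumptions G and $\sigma_k\ge s_k$ that has an accumulation point which is not a KKT point.*

*Proof* For a small $r_0>0$, define
$$a_j=e^{-1/r_j},\qquad r_{j+1}=a_j/16,\qquad w_j=(2a_j/\kappa_h)^{1/\phi}.$$
Choose $k_j\ge1$ with $s_{k_j}\le a_j/2$, and put $b_j=\min\{a_j,r_j^3/k_j^2\}$.

Let $\xi_1,\xi_2$ be smooth functions with values in $[0,1]$ and disjoint supports in $(\frac14,5)$, such that $\xi_1=1$ on $[\frac12,\frac52]$ and $\xi_2=1$ on $[3,4]$. For $0<y\le\frac12$ set
$$G(y)=e^{-1/y}+\sum_j\Big[(a_j-e^{-1/y})\,\xi_1(y/r_j)+(b_j-e^{-1/y})\,\xi_2(y/r_j)\Big].$$
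For small $r_0$ the supports are disjoint, so $0<G\le1$. Also $|G^{(i)}(y)|\le C_iy^{-2i}e^{-1/(4y)}$, with $C_i$ independent of $r_0$ and of the floor. Hence there is an even $C^\infty$ function $F$ with
$$F(y)=\int_0^{|y|}G\quad(|y|\le\tfrac12),\qquad F(y)=1+\tfrac12y^2\quad(|y|\ge\tfrac34).$$
Let $\xi_3$ be smooth, supported in $(\frac12,\frac32)$ and equal to $1$ near $1$. Take $c(x)=z-\psi(y)$, where
$$\psi(y)=\sum_jw_j\,\frac{1+|y|}{1+r_j}\,\xi_3(|y|/r_j).$$
This function is $C^\infty$, because $w_j$ decays faster than every power of $r_j$.

We take $r_0$ small enough for the estimates below. In particular, $G(y)\le y^5$ and $|G''(y)|\le y$ on $(0,32\gamma_2r_0]$, while $32\gamma_2r_{j+1}<r_j/4$ and $w_{j+1}\le(1-\gamma_h)w_j$.

Lap $j$ begins at a feasible point $(y,0)$ with
$$4r_j\le|y|\le32\gamma_2r_j,\qquad\sigma\ge|y|,\tag{24}$$
and with filter violations $w_0,\dots,w_{j-1}$. Start with $y_0=4r_0$ and $\sigma_0\ge\max\{s_0,y_0\}$. By symmetry, it suffices to describe a lap with $y>0$. Write $r=r_j$.

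First keep $\sigma$ fixed. By (13), the steps go to the left and have length at most $\sqrt{G(y)/\sigma}\le y^2\le r/2$. Along each step $|F'''|\le\sigma$, and $B\ge F''(y)$. So the model overestimates $f$, and $\rho\ge1$. The iterates stay feasible, and all steps are very successful. Since $G>0$, the run reaches $[2r,\frac52r]$.

On the way it covers a distance of at least $r/2$ by steps that start in $[3r,4r]$. Each has length at most $\sqrt{b_j/(4r)}$, so there are at least $k_j$ of them. The floor is now at most $a_j/2$.

Next lower $\sigma$ to $a_j/(y-r)^2$, which lies in $[2a_j,4r]$. Since $F$ is affine with slope $a_j$ on $[r,y]$, the trial point is $(r,0)$ and $\rho\ge1$. Its violation is $w_j$, so it is acceptable to the filter. It is acceptable to the current feasible iterate because $f$ decreases. The step is very successful.

At $(r,0)$, lower $\sigma$ again so that $\delta=-(1+r)$. By (13), the required value is $a_j/(\omega^3v^2)$, where $\omega$ and $|v|$ are close to $1$. Thus $\sigma\in[a_j/2,2a_j]$, condition (2) holds, and $0<\Delta\le2a_j\le1$. Therefore
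$$\Delta^\tau\sigma^{(\tau-1)/2}\le2a_j=\kappa_hw_j^\phi,$$
and (5) fails. By (14), the trial point is the feasible point $(-1,0)$. It is accepted, and $(r,0)$ enters the filter.

Now $\sigma\in[a_j/2,2\gamma_2a_j]$. The next step solves $1-v=\sigma v^2$ and ends at $(-\sigma v^2,0)$, with $\frac12\le v^2\le1$. This point is feasible. Its model value is at least $1$ and its objective value is at most $1$, so the step is very successful. Keeping $\sigma$, we obtain (24) for $j+1$.

The parameter is lowered in lap $j$ only after the floor has fallen to $a_j/2$, and never below that value. Hence $\sigma_k\ge s_k$ for all $k$. The run visits $(-1,0)$ and $(1,0)$ infinitely often, and neither is a KKT point. ∎

Combining Theorems 2, 4 and 5 gives the main theorem.

**Theorem 6** *Fix the constants of Algorithm 1 and a nonincreasing sequence $s_k\ge0$. Consider all runs, on all problems (1), that satisfy Assumptions G and $\sigma_k\ge s_k$ for every $k$.*

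*(i) Every such run has a KKT accumulation point if and only if either $\tau=1$, or $\tau>1$ and*
$$\limsup_{k\to\infty}\ s_k\left(\frac k{\log k}\right)^{\frac{4\phi}{3(\tau-1)}}=\infty.$$

*(ii) Every accumulation point of every such run is a KKT point if and only if $\lim_ks_k>0$.*

*Both conditions remain necessary for $C^\infty$ problems with two variables and one regular constraint, exact subproblem solutions, and runs that never call restoration.*

## 5 Conclusion

We have found the exact floors on the regularisation parameter under which FsARC has one KKT accumulation point, and those under which it has only KKT accumulation points. For $\tau>1$, the unrestricted update of unconstrained ARC is unsafe, because a small parameter turns off the ratio test far from criticality. Enforcing $\sigma_k\ge\sigma_{\min}>0$ at every iteration removes this failure and gives the stronger conclusion, which no vanishing floor can guarantee.

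Two questions remain. The run in Theorem 4 uses the freedom in [9] to reduce $\sigma_k$ by arbitrary factors. For a fixed reduction factor and $\tau>1$, Theorem 3 shows that some floor is still necessary, but we have not determined the critical one. Also, our convergence proofs use (G5), as do those of [9], and we have not treated runs with infinitely many restoration phases.
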